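\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Vote}{\operatorname{Vote}}

\begin{document}

\title{Optimal resilience of extragradient-type methods\\ to arbitrary errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} The extragradient method for monotone, Lipschitz continuous variational inequalities keeps its $O(1/N)$ rate under summable errors. We show that this rate can still be reached when any fixed fraction below one half of the $N$ evaluations of the mapping is replaced by arbitrary vectors, at times chosen by an adversary. Both the rate and the fraction are optimal. The method is an anchored extragradient iteration that steps back whenever two successive evaluations contradict each other. For fixed points of nonexpansive mappings we determine the optimal residual exactly. With $K<N/2$ wrong evaluations and a fixed point within distance $D$, it equals $2D/(N-2K+1)$, so each wrong evaluation costs exactly two evaluations. We also allow small errors in all the remaining evaluations, and obtain strong convergence to the solution nearest to the starting point.

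\section{Introduction}

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $\mathcal{H}$, and let $F:C\rightarrow\mathcal{H}$. The variational inequality (VI) problem asks for a point $x^{\ast}\in C$ with
\begin{equation}
\langle F(x^{\ast}),x-x^{\ast}\rangle\geq0\quad\text{for all }x\in C. \label{vi}
\end{equation}
Convex minimization, saddle point problems and monotone games all take this form; see Facchinei and Pang \cite{FP}.

When $F$ is monotone and $L$-Lipschitz continuous, the standard tool is the \textit{extragradient method} of Korpelevich \cite{Kor} and Antipin \cite{Ant},
\begin{equation}
\left\{
\begin{array}{l}
y^{k}=P_{C}(x^{k}-\gamma F(x^{k})),\medskip\\
x^{k+1}=P_{C}(x^{k}-\gamma F(y^{k})),
\end{array}
\right. \label{eg}
\end{equation}
with a step size $\gamma$ of order $1/L$. After $N$ evaluations of $F$, its averaged iterate has accuracy $O(1/N)$ \cite{Nem}. Dong, Gibali, Jiang and Tang \cite{DGJT} showed that this method and the subgradient extragradient method \cite{CGR} are \textit{bounded perturbation resilient} (see \cite{BRZ,CDH} for this notion). In particular, weak convergence and the $O(1/N)$ rate persist when the values of $F$ carry summable errors.

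This raises the question of which errors the rate can survive. The bound in \cite{DGJT} grows with the sum of the norms of the errors. If $K$ evaluations are wrong by a bounded amount, it gives $O((1+K)/N)$ on a bounded set. Repeating every evaluation $2K+1$ times and taking the majority gives the same order. Later bounds have the same shape. Tsuchiya, Ito and Luo \cite{TIL} approximate equilibria of zero-sum games with an error proportional to the total corruption divided by $N$. Van Erven, Sachs, Koolen and Kot{\l}owski \cite{ESKK} prove that in online convex optimization a regret of order $K$ cannot be avoided. None of these bounds tends to zero when $K$ is proportional to $N$. Byzantine-tolerant methods such as \cite{Tup} do allow a constant fraction of bad workers, but they rely on an honest majority in every round. Here the adversary may corrupt all the evaluations made at a given point.

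We show that the cost of wrong evaluations is additive. Let $D$ be the distance from the starting point to a solution, and measure accuracy by the residual (Definition \ref{def:res}). Suppose that at most $K$ of the $N$ evaluations return arbitrary vectors and the others are exact.

\begin{itemize}
\item The extragradient method with rollback reaches residual $12LD/n$ within $2K+2\sqrt{Kn}+2n$ evaluations, rounded up (Theorem \ref{thm:main}). Its rate is therefore $O(LD/N)$ whenever $K\leq\rho N$ with a fixed $\rho<1/2$ (Theorem \ref{thm:rate}).

\item No deterministic method guarantees a residual below $LD/(N-2K+1)$ when $N\geq 2K$, or below $LD$ when $N\leq 2K$ (Theorem \ref{thm:lower}).

\item For fixed points of nonexpansive mappings and $N>2K$, the best residual that a deterministic method can guarantee is exactly $2D/(N-2K+1)$ (Theorems \ref{thm:ne} and \ref{thm:lower}).
\end{itemize}

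The other evaluations need not be exact. If their errors are at most $\delta$, Theorem \ref{thm:rate} gives a residual of order $LD/N+\sqrt{LD\delta}$ for every fixed $\rho<1/2$. For each $\eta>0$, Theorem \ref{thm:multi} gives order $N^{\eta}(LD/N+\delta)$ for a sufficiently small fixed $\rho>0$. Thus a quantile of the errors takes the place of their sum.

The main theorem rests on two observations. First, the analysis of anchored methods uses monotonicity and Lipschitz continuity only between successive points, and it involves the solution only at the last point. These inequalities can be tested on the reported vectors. If all the tests are passed and the last vector is right, then the last point is accurate, however wrong the earlier vectors were. Second, a failed test exhibits two evaluations of which at least one is wrong, so discarding both costs at most two evaluations per wrong one.

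Several ingredients are known. Anchoring is due to Halpern \cite{Hal}. Its sharp rate without errors is due to Lieder \cite{Lie}, and the matching lower bound to Park and Ryu \cite{PR}, whose hard mapping we reuse. Our potential function and extragradient step are adapted from \cite{Dia,YR,LK,COZ}, and the order of steps in Section \ref{sec:multi} from the dual anchoring of \cite{YKSR}. Cancelling contradictory pairs is the idea of the Boyer--Moore vote \cite{BM}. Stepping back after a contradiction is familiar from noisy search \cite{FRPU} and interactive coding \cite{Sch}, and the error model is that of searching with lies \cite{RMKWS,Pel}.

Section \ref{sec:pre} collects definitions and three elementary lemmas. Section \ref{sec:eg} introduces the extragradient method with rollback and proves its rate. Section \ref{sec:ne} treats nonexpansive mappings, and Section \ref{sec:lower} contains the lower bounds. Section \ref{sec:multi} improves the dependence on the small errors.

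\section{Preliminaries}\label{sec:pre}

We write $P_{C}$ for the metric projection onto $C$, and
\[
N_{C}(x)=\{\xi\in\mathcal{H}\mid\langle\xi,y-x\rangle\leq0\text{ for all }y\in C\}
\]
for the normal cone at $x\in C$. We use three standard facts \cite{BC}: $P_{C}$ is nonexpansive, $z-P_{C}(z)\in N_{C}(P_{C}(z))$ for all $z$, and $N_{C}$ is monotone.

\begin{definition}\label{def:res}
The \texttt{residual} of a point $x\in C$ is
\[
\Res(x)=\inf\{\Vert F(x)+\xi\Vert\mid\xi\in N_{C}(x)\}.
\]
\end{definition}

The residual vanishes exactly at the solutions of (\ref{vi}). For monotone $F$ it also controls the accuracy measure used in \cite{Nem,DGJT}, because
\[
\langle F(y),x-y\rangle\leq\langle F(x),x-y\rangle\leq\Res(x)\Vert x-y\Vert\quad\text{for all }y\in C.
\]

\begin{definition}
The $k$-th evaluation of $F$, made at a point $x\in C$, reports the vector $F(x)+e^{k}$. Given a tolerance $\delta\geq0$, the evaluation is \texttt{faulty} if $\Vert e^{k}\Vert>\delta$.
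\end{definition}

The errors may depend on the method and on its entire history. The method knows $\delta$ but is not told which evaluations are faulty. Projections and vector operations are exact.

For $\lambda\geq0$ and $w,v\in\mathcal{H}$, put
\begin{equation}
Q_{\lambda}(w,v)=\lambda\Vert v\Vert^{2}+2\langle v,w\rangle. \label{Q}
\end{equation}
The next lemma relates $Q_\lambda$ to the relative error criterion of Solodov and Svaiter \cite{SS} for a proximal step of length $\lambda$.

\begin{lemma}\label{lem:Q}
Let $\lambda>0$ and $\Delta\geq0$.
\begin{itemize}
\item[(i)] If $Q_{\lambda}(w,v)\leq\lambda\Delta^{2}$, then $\Vert\lambda v+w\Vert\leq\Vert w\Vert+\lambda\Delta$.
\item[(ii)] If $\Vert\lambda v+w\Vert\leq\frac12\Vert w\Vert+\lambda\Delta$, then $Q_{\lambda}(w,v)\leq\frac43\lambda\Delta^{2}$.
\end{itemize}
\end{lemma}

\textit{Proof.} We have $\lambda Q_{\lambda}(w,v)=\Vert\lambda v+w\Vert^{2}-\Vert w\Vert^{2}$, which gives (i). For (ii), use in addition $(\frac a2+t)^{2}-a^{2}=\frac43t^{2}-\frac34(a-\frac23t)^{2}$. $\Box$

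\medskip
The following identity joins two such steps into one whose length is the sum of their lengths.

\begin{lemma}\label{lem:comp}
Let $\lambda\geq0$, $\lambda'>0$ and $\theta=\lambda/(\lambda+\lambda')$. For all $w,v,w',v'\in\mathcal{H}$,
\begin{equation}\label{comp}
\begin{aligned}
(1-\theta)Q_{\lambda+\lambda'}(w',v')={}&\theta(1-\theta)Q_{\lambda}(w,v)-2\theta\langle v'-v,w'-w\rangle\\
&+Q_{\lambda'}\big(w'-\theta(w-\lambda'v),\,v'-\theta v\big).
\end{aligned}
\end{equation}
\end{lemma}

\textit{Proof.} The last term equals
$\lambda'\Vert v'\Vert^{2}-\lambda'\theta^{2}\Vert v\Vert^{2}+2\langle v'-\theta v,w'-\theta w\rangle$.
Substitute $\lambda'=(1-\theta)(\lambda+\lambda')$, $\lambda'\theta^{2}=\theta(1-\theta)\lambda$ and
\begin{equation}\label{bil}
\langle v'-\theta v,w'-\theta w\rangle=(1-\theta)\langle v',w'\rangle-\theta(1-\theta)\langle v,w\rangle+\theta\langle v'-v,w'-w\rangle
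\end{equation}
to obtain (\ref{comp}). $\Box$

\medskip
We also need an approximate form of the majority vote of \cite{BM}.

\begin{definition}
The procedure $\Vote(x,R)$ evaluates $F$ at $x$ repeatedly and maintains a pool of reported vectors, initially empty. If a new vector is at distance more than $2\delta$ from some member of the pool, the new vector and one such member are cancelled. Otherwise the new vector joins the pool. When the pool has $R$ members, the last one is returned. We call $R$ the \texttt{size} of the vote. The vote is \texttt{wrong} if the returned vector is at distance more than $3\delta$ from $F(x)$.
\end{definition}

\begin{lemma}\label{lem:vote}
Suppose that a sequence of votes has so far met at most $K$ faulty evaluations and has cancelled $p$ pairs. Then $p\leq K$, and the sizes of the wrong votes add up to at most $K-p$.
\end{lemma}

\textit{Proof.} Every cancelled pair contains a faulty evaluation. The members of a pool are within $2\delta$ of each other, so the final pool of a wrong vote consists entirely of faulty evaluations. These pairs and pools are disjoint. $\Box$

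\section{The extragradient method with rollback}\label{sec:eg}

We work under the following assumptions, which involve $F$ only on $C$.

\begin{condition}\label{c1}
The VI (\ref{vi}) has a solution $x^{\ast}$.
\end{condition}

\begin{condition}\label{c2}
$\langle F(x)-F(y),x-y\rangle\geq0$ for all $x,y\in C$.
\end{condition}

\begin{condition}\label{c3}
$\Vert F(x)-F(y)\Vert\leq L\Vert x-y\Vert$ for all $x,y\in C$, where $L>0$.
\end{condition}

Fix $x^{0}\in C$ and integers $n,m\geq1$. Put $D=\Vert x^{0}-x^{\ast}\Vert$, $\gamma=1/(2L)$, $v^{0}=0$ and $\theta_{h}=h/(h+1)$. The underlying iteration, for $h=0,\ldots,n-1$, is
\begin{equation}\label{step}
\left\{
\begin{aligned}
a^{h}&=x^{0}+\theta_{h}(x^{h}-x^{0}),\\
y^{h}&=P_{C}(a^{h}-\theta_{h}\gamma v^{h}),\\
x^{h+1}&=P_{C}\Big(\frac{n(a^{h}-\gamma f^{h})+x^{0}}{n+1}\Big),\\
v^{h+1}&=\frac{a^{h}-x^{h+1}}{\gamma}+g^{h+1}-f^{h},
\end{aligned}
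\right.
\end{equation}
where $f^{h}$ is a reported value of $F$ at $y^{h}$, and $g^{h+1}$ is a reported value at $x^{h+1}$.

The algorithm keeps reported values on a stack. The entry in position $i$, counted from the bottom, has \textit{level} $\min\{\lceil i/m\rceil,n\}$. Thus each level below $n$ holds up to $m$ entries, and level $n$ holds any number. All entries of level $h$ are values reported at $x^{h}$, and the lowest of them serves as $g^{h}$ in (\ref{step}). The values $f^{h}$ are stored separately.

\begin{algorithm}\label{alg:eg}
\textbf{The extragradient method with rollback}

\textbf{Step 0}: Start with an empty stack and with no $f^{h}$ stored.

\textbf{Step 1}: Let $s$ be the height of the stack and $h=\min\{\lceil s/m\rceil,n\}$. If $s>0$, let $\bar g$ be the top entry. If $s=hm$ and $h<n$, go to Step 3.

\textbf{Step 2}: Evaluate $F$ at $x^{h}$ and receive $g$. If $\Vert g-\bar g\Vert\leq2\delta$, push $g$. Otherwise discard $g$ and pop $\bar g$. Go to Step 4.

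\textbf{Step 3}: If no $f^{h}$ is stored, evaluate $F$ at $y^{h}$ and store the result as $f^{h}$. Compute $x^{h+1}$, evaluate $F$ there and receive $g$. Consider the tests
\begin{align}
\Vert g-f^{h}\Vert&\leq L\Vert x^{h+1}-y^{h}\Vert+2\delta,\label{t1}\\
\langle g-\bar g,x^{h+1}-x^{h}\rangle&\geq-2\delta\Vert x^{h+1}-x^{h}\Vert,\label{t2}
\end{align}
where (\ref{t2}) counts as passed when $h=0$. If (\ref{t1}) fails, discard $g$ and $f^{h}$. If (\ref{t1}) holds and (\ref{t2}) fails, discard $g$ and pop $\bar g$. If both hold, push $g$, which becomes $g^{h+1}$.

\textbf{Step 4}: If the lowest entry of level $h$ has just been popped and $f^{h}$ is stored, erase $f^{h}$. Return to Step 1.

The algorithm may be stopped after any evaluation has been processed. Its output is $x^{h}$, where $h$ is the level of the top entry, or $x^0$ if the stack is empty.
\end{algorithm}

Neither $D$ nor the number of faulty evaluations is an input.

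\subsection{Convergence analysis}

We first show that one nearly correct value, together with a bound on $Q$, certifies a small residual.

\begin{lemma}\label{lem:cert}
Assume Conditions \ref{c1} and \ref{c2}. Let $\lambda>0$, $\Delta\geq 0$, $x\in C$, $\xi\in N_{C}(x)$ and $\Vert g-F(x)\Vert\leq\sigma$. If
\[
Q_{\lambda}\Big(x-x^{0},\,g+\xi+\frac{x-x^{0}}{\lambda}\Big)\leq\lambda\Delta^{2},
\]
then $\Res(x)\leq6D/\lambda+4(\Delta+\sigma)$.
\end{lemma}

\textit{Proof.} Put $a=F(x)+\xi$, $w=x-x^{0}$, $d=x^{\ast}-x^{0}$ and $z=w+\frac{\lambda}{2}a$. Lemma \ref{lem:Q}(i) gives
\begin{equation}\label{zb}
2\Vert z\Vert\leq\Vert w\Vert+\lambda(\Delta+\sigma).
\end{equation}
Monotonicity, (\ref{vi}) and $\xi\in N_C(x)$ give $\langle a,x-x^{\ast}\rangle\geq0$, that is, $\langle w-z,w-d\rangle\leq0$. Hence $\Vert w-\frac12(z+d)\Vert\leq\frac12\Vert z-d\Vert$, and so $\Vert w\Vert\leq\Vert z\Vert+D$. With (\ref{zb}) this yields $\Vert w\Vert\leq2D+\lambda(\Delta+\sigma)$. Therefore
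\[
\lambda\Vert a\Vert\leq2\Vert z\Vert+2\Vert w\Vert\leq3\Vert w\Vert+\lambda(\Delta+\sigma)\leq6D+4\lambda(\Delta+\sigma).\quad\Box
\]

The next lemma concerns only the reported vectors. It holds however many of them are faulty.

\begin{lemma}\label{lem:inv}
Whenever the stack contains an entry of level $n$, there is $\xi^{n}\in N_{C}(x^{n})$ such that
\[
v^{n}=g^{n}+\xi^{n}+\frac{x^{n}-x^{0}}{n\gamma}\quad\text{and}\quad Q_{n\gamma}(x^{n}-x^{0},v^{n})\leq n\gamma(3mn\delta)^{2}.
\]
\end{lemma}

\textit{Proof.} While $g^{h+1}$ is on the stack, neither $f^{h}$ nor any entry below $g^{h+1}$ changes. Hence, for each $h<n$, the current vectors satisfy (\ref{step}) and (\ref{t1}) with $g=g^{h+1}$. For $h\geq1$ they also satisfy (\ref{t2}), with $\bar g$ the highest entry of level $h$. By Step 2, $\Vert\bar g-g^{h}\Vert\leq2(m-1)\delta$, so
\begin{equation}\label{mon}
\langle g^{h+1}-g^{h},x^{h+1}-x^{h}\rangle\geq-2m\delta\Vert x^{h+1}-x^{h}\Vert\qquad(1\leq h<n).
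\end{equation}

Define $\xi^{h+1}=v^{h+1}-g^{h+1}-(x^{h+1}-x^{0})/(n\gamma)$. By (\ref{step}),
\[
\xi^{h+1}=\frac{n+1}{n\gamma}\Big(\frac{n(a^{h}-\gamma f^{h})+x^{0}}{n+1}-x^{h+1}\Big)\in N_{C}(x^{h+1}).
\]
Since $N_{C}$ is monotone, (\ref{mon}) gives, for $1\leq h<n$,
\begin{equation}\label{mon2}
\begin{aligned}
\langle v^{h+1}-v^{h},x^{h+1}-x^{h}\rangle&\geq\frac{\Vert x^{h+1}-x^{h}\Vert^{2}}{n\gamma}-2m\delta\Vert x^{h+1}-x^{h}\Vert\\
&\geq-n\gamma m^{2}\delta^{2}.
\end{aligned}
\end{equation}

Put $z^{h}=a^{h}-\theta_{h}\gamma v^{h}$. Then
\[
\gamma(v^{h+1}-\theta_{h}v^{h})+x^{h+1}-z^{h}=\gamma(g^{h+1}-f^{h}).
\]
Since $y^{h}=P_{C}(z^{h})$ and $x^{h+1}\in C$, test (\ref{t1}) bounds the norm of this vector by $\frac12\Vert x^{h+1}-z^{h}\Vert+2\gamma\delta$. By Lemma \ref{lem:Q}(ii),
\begin{equation}\label{sub}
Q_{\gamma}(x^{h+1}-z^{h},\,v^{h+1}-\theta_{h}v^{h})\leq6\gamma\delta^{2}.
\end{equation}

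Let $E_{h}=hQ_{h\gamma}(x^{h}-x^{0},v^{h})$. Apply Lemma \ref{lem:comp} with $\lambda=h\gamma$, $\lambda'=\gamma$, $(w,v)=(x^{h}-x^{0},v^{h})$ and $(w',v')=(x^{h+1}-x^{0},v^{h+1})$. The last term of (\ref{comp}) is then the left-hand side of (\ref{sub}). Multiplying by $(h+1)^{2}$ and using (\ref{mon2}), we get
\[
E_{h+1}\leq E_{h}+6(h+1)^{2}\gamma\delta^{2}+2h(h+1)n\gamma m^{2}\delta^{2}\qquad(0\leq h<n).
\]
Since $E_{0}=0$ and $\sum_{h<n}h(h+1)\leq n^{3}/3$, summation gives
\[
E_{n}\leq6n^{3}\gamma\delta^{2}+\tfrac23n^{4}\gamma m^{2}\delta^{2}\leq9n^{4}\gamma m^{2}\delta^{2}.
\]
Division by $n$ proves the claim. $\Box$

\begin{theorem}\label{thm:main}
Assume Conditions \ref{c1}--\ref{c3}. Stop Algorithm \ref{alg:eg} after $N$ evaluations, of which at most $K$ are faulty. If
\begin{equation}\label{budget}
N\geq\Big(2+\frac1m\Big)K+(m+1)n,
\end{equation}
then its output $x$ satisfies
\[
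\Res(x)\leq\frac{12LD}{n}+12N\delta.
\]
For $m=\max\{1,\lceil\sqrt{K/n}\,\rceil\}$, condition (\ref{budget}) holds whenever $N\geq2K+2\sqrt{Kn}+2n$.
\end{theorem}

\textit{Proof.} Each failed test in Step 2 or Step 3 removes a pair of evaluations. By Conditions \ref{c2} and \ref{c3}, two evaluations that are not faulty pass the test that compares them. So each removed pair contains a faulty evaluation. If $p$ pairs have been removed, then $p\leq K$ and the stack contains at most $K-p$ faulty entries.

Next we count the values erased in Step 4. When such a value $f^{h}$ was obtained, level $h$ had $m$ entries, and all of them were popped before $f^{h}$ was erased. For a fixed $h$ these periods of time are disjoint. Every pop belongs to a removed pair, so at most $p/m$ values have been erased.

Every other evaluation is on the stack or is one of at most $n$ stored values $f^{h}$. By (\ref{budget}), the final height of the stack satisfies
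\[
s\geq N-2p-\frac pm-n\geq mn+(K-p).
\]
Thus level $n$ has at least $K-p+1$ entries, and one of its lowest $K-p+1$ entries is not faulty. Adjacent entries of this level differ by at most $2\delta$, so
\[
\Vert g^{n}-F(x^{n})\Vert\leq(2K+1)\delta.
\]
The output is $x^{n}$. Lemmas \ref{lem:cert} and \ref{lem:inv}, with $\lambda=n\gamma=n/(2L)$, give
\[
\Res(x^{n})\leq\frac{12LD}{n}+4(3mn+2K+1)\delta\leq\frac{12LD}{n}+12N\delta,
\]
where we used $mn+2K+1\leq N$. For the stated choice of $m$, we have $K/m\leq\sqrt{Kn}$ and $(m+1)n\leq\sqrt{Kn}+2n$. $\Box$

\subsection{Convergence rate}

We now let a fixed fraction of the evaluations be faulty. Voting removes the factor $N$ in front of $\delta$.

\begin{theorem}\label{thm:rate}
Assume Conditions \ref{c1}--\ref{c3}. Let $\beta\in(0,1]$, let $n$ be an integer with $1\leq n\leq\beta^{2}N/8$, and put
\[
m=\lceil1/\beta\rceil,\qquad R=\lfloor\beta^{2}N/(8n)\rfloor.
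\]
Run Algorithm \ref{alg:eg} with tolerance $3\delta$, replacing each evaluation by a vote of size $R$, and stop after $N$ evaluations in total. If at most $(1-\beta)N/2$ of them are faulty, then the output $x$ satisfies
\begin{equation}\label{rate}
\Res(x)\leq\frac{12LD}{n}+\frac{576\,n\delta}{\beta^{2}}.
\end{equation}
In particular, the choice $n=\lfloor\beta^{2}N/8\rfloor$ gives
\[
\Res(x)\leq\frac{192\,LD}{\beta^{2}N}+72N\delta.
\]
\end{theorem}

\textit{Proof.} Let $K$ be the number of faulty evaluations and $p$ the number of pairs cancelled inside votes. Let $N'$ be the number of completed votes, and $K'$ the number of wrong ones. Then
\[
\frac{N-2p}{R}-1\leq N'\leq\frac NR\leq\frac{16n}{\beta^{2}},
\]
and $K'\leq(K-p)/R$ by Lemma \ref{lem:vote}. Since $N-(2+1/m)K\geq\beta N/2$, we obtain
\[
N'-\Big(2+\frac1m\Big)K'\geq\frac{\beta N}{2R}-1\geq\frac{4n}{\beta}-1\geq\frac{3n}{\beta}\geq(m+1)n.
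\]
Theorem \ref{thm:main}, with $(N',K',3\delta)$ in place of $(N,K,\delta)$, gives (\ref{rate}). The last assertion follows from $\beta^{2}N/16\leq n\leq\beta^{2}N/8$. $\Box$

\begin{remark}
\textrm{Suppose that $\beta$ is fixed, $D$ is known and $\delta\leq LD$. The best choice of $n$ in (\ref{rate}) then gives a residual of order $LD/N+\sqrt{LD\delta}$.}
\end{remark}

To pass to infinite sequences, we use the following facts on Tikhonov regularization. The operator $F+N_{C}$ is maximal monotone \cite[Theorem 3]{Roc}. Hence, for each $\mu>0$, the VI with mapping
\[
F_{\mu}=F+\mu(\,\cdot-x^{0})
\]
has a unique solution $x_{\mu}$, and $x_{\mu}$ converges strongly as $\mu\downarrow0$ to the solution of (\ref{vi}) nearest to $x^{0}$ \cite[Theorem 23.44]{BC}. Monotonicity gives $\langle x^{0}-x_{\mu},x_{\mu}-x^{\ast}\rangle\geq0$, and $F_{\mu}+N_{C}$ is $\mu$-strongly monotone. Consequently,
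\begin{equation}\label{tik}
\Vert x_{\mu}-x^{0}\Vert\leq D,\qquad\mu\Vert x-x_{\mu}\Vert\leq\Vert a\Vert\quad\text{for all }a\in F_{\mu}(x)+N_{C}(x).
\end{equation}

\begin{theorem}\label{thm:seq}
Assume Conditions \ref{c1}--\ref{c3}. Let $0\leq\rho<1/2$ and a nonincreasing sequence $\delta_{k}\rightarrow0$ be given. Suppose that
\[
\#\{k\leq N\mid\Vert e^{k}\Vert>\delta_{k}\}\leq\rho N\quad\text{for all large }N.
\]
\begin{itemize}
\item[(i)] If $\delta_{k}=O(k^{-2})$, a restarted version of Algorithm \ref{alg:eg} has residual $O(1/N)$ after $N$ evaluations, without knowing $N$ in advance.
\item[(ii)] For any such $\{\delta_{k}\}$, a restarted and regularized version converges strongly to the solution of (\ref{vi}) nearest to $x^{0}$.
\end{itemize}
\end{theorem}

\textit{Proof.} Choose an integer $q\geq2$ such that $\beta=1-2\rho q/(q-1)$ is positive. Epoch $j$ consists of the $N_{j}=(q-1)q^{j-1}$ evaluations numbered $q^{j-1}+1,\ldots,q^{j}$. In this epoch, run the method of Theorem \ref{thm:rate} from $x^{0}$ with
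\[
\delta=\delta_{q^{j-1}},\qquad n=\big\lfloor\min\{\beta^{2}N_{j}/8,\ \delta^{-1/2}\}\big\rfloor.
\]
The finitely many epochs with $n=0$ return $x^{0}$. At any time, report the output of the last completed epoch.

For large $j$, epoch $j$ contains at most $\rho q^{j}=(1-\beta)N_{j}/2$ faulty evaluations. By (\ref{rate}), its output has residual $O(\varepsilon_{j})$, where $\varepsilon_{j}=q^{-j}+\delta_{q^{j-1}}^{1/2}$. This proves (i).

For (ii), apply epoch $j$ to $F_{\mu_{j}}$, with $\mu_{j}=\sqrt{\varepsilon_{j}}$ and Lipschitz constant $L+\mu_{j}$. The errors are unchanged. By (\ref{rate}) and (\ref{tik}), the output is within $O(\varepsilon_{j}/\mu_{j})=O(\sqrt{\varepsilon_{j}})$ of $x_{\mu_{j}}$, and the claim follows. $\Box$

\section{The extension to nonexpansive mappings}\label{sec:ne}

Let $T:C\rightarrow C$ be nonexpansive with a fixed point $x^{\ast}$, let $x^0\in C$, and put $D=\Vert x^{0}-x^{\ast}\Vert$. This setting covers resolvents, Douglas--Rachford operators, and compositions and averages of projections. In this section $\delta=0$. We may assume that all reported values of $T$ lie in $C$, since projecting them onto $C$ leaves the correct ones unchanged.

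A Halpern step needs only one evaluation, so nothing corresponds to the erased values $f^{h}$ of Algorithm \ref{alg:eg}. This leads to an exact result.

\begin{algorithm}\label{alg:ne}
\textbf{The Halpern iteration with rollback}

\textbf{Step 0}: Fix an integer $n\geq1$ and start with an empty stack of pairs.

\textbf{Step 1}: Let $s$ be the height of the stack and, if $s>0$, let $(\bar x,\bar t)$ be its top entry. Put
\[
x=x^{0}\ \text{ if }s=0,\qquad x=\frac{x^{0}+s\bar t}{s+1}\ \text{ if }0<s<n,\qquad x=\bar x\ \text{ if }s\geq n.
\]
Evaluate $T$ at $x$ and receive $t$.

\textbf{Step 2}: If $s=0$ or $\Vert t-\bar t\Vert\leq\Vert x-\bar x\Vert$, push $(x,t)$. Otherwise discard $(x,t)$ and pop $(\bar x,\bar t)$. Return to Step 1.
\end{algorithm}

\begin{theorem}\label{thm:ne}
Let $N>2K$ and $n=N-2K$. Stop Algorithm \ref{alg:ne} after $N$ evaluations, of which at most $K$ are faulty. Then the stack has at least $n$ entries. Denote the lowest $n$ by $(x^{k},t^{k})$, $0\leq k<n$, and put $x^{n}=(x^{0}+nt^{n-1})/(n+1)$. Then
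\[
\Vert x^{n}-T(x^{n})\Vert\leq\frac{2D}{N-2K+1}.
\]
Moreover, $t^{n-1}=T(x^{n-1})$ and $\Vert x^{n-1}-t^{n-1}\Vert\leq2D/n$.
\end{theorem}

\textit{Proof.} Each of the $p$ removed pairs contains a faulty evaluation. The stack therefore has height $N-2p=n+2(K-p)\geq n$ and contains at most $K-p$ faulty entries. By the test in Step 2, its highest $2(K-p)+1$ entries all equal $(x^{n-1},t^{n-1})$. Hence $t^{n-1}=T(x^{n-1})$.

Put $t^{n}=T(x^{n})$. Then
\begin{equation}\label{ne}
\Vert t^{k+1}-t^{k}\Vert\leq\Vert x^{k+1}-x^{k}\Vert\qquad(0\leq k<n),
\end{equation}
by Step 2 if $k<n-1$, and by nonexpansiveness if $k=n-1$.

Write $w^{k}=x^{k}-x^{0}$ and $r^{k}=x^{k}-t^{k}$. Apply Lemma \ref{lem:comp} to $(w^k,r^k)$ and $(w^{k+1},r^{k+1})$, with $\lambda=k+1$, $\lambda'=1$ and $\theta=(k+1)/(k+2)$. Since $w^{k+1}=\theta(w^{k}-r^{k})$, the last term of (\ref{comp}) is $\Vert r^{k+1}-\theta r^{k}\Vert^{2}$. Expand it by (\ref{bil}), and use $Q_{k+1}(w,r)-\Vert r\Vert^{2}=Q_{k}(w,r)$. This gives
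\[
\begin{aligned}
(1-\theta)Q_{k+1}(w^{k+1},r^{k+1})={}&\theta(1-\theta)Q_{k}(w^{k},r^{k})\\
&+\theta\big(\Vert t^{k+1}-t^{k}\Vert^{2}-\Vert x^{k+1}-x^{k}\Vert^{2}\big).
\end{aligned}
\]
Since $Q_{0}(w^{0},r^{0})=0$, it follows from (\ref{ne}) that $Q_{k}(w^{k},r^{k})\leq0$ for all $k\leq n$.

For $k\in\{n-1,n\}$ we have $t^{k}=T(x^{k})$, so $\Vert t^{k}-x^{\ast}\Vert\leq\Vert x^{k}-x^{\ast}\Vert$. Equivalently, $\Vert r^{k}\Vert^{2}\leq2\langle r^{k},x^{k}-x^{\ast}\rangle$. Adding this to $Q_{k}(w^{k},r^{k})\leq0$, we obtain
\[
(k+1)\Vert r^{k}\Vert^{2}\leq2\langle r^{k},x^{0}-x^{\ast}\rangle\leq2D\Vert r^{k}\Vert,
\]
which proves both bounds. $\Box$

\medskip
For VIs this gives convergence even when the fraction of faulty evaluations tends to one half.

\begin{corollary}\label{cor:vi}
Assume Conditions \ref{c1}--\ref{c3}, and let $\delta=0$ and $N>2K$. With $N$ evaluations of $F$, of which at most $K$ are faulty, one can find a point of residual at most $9LD/\sqrt{N-2K}$.
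\end{corollary}

\textit{Proof.} Put $n=N-2K$, $\mu=L/\sqrt n$ and $\tau=\mu/(2L^{2})$. The mapping $F_{\mu}$ is $\mu$-strongly monotone and $2L$-Lipschitz continuous, and $1-2\tau\mu+4\tau^{2}L^{2}=1$. Hence $I-\tau F_{\mu}$ and $T=P_{C}(I-\tau F_{\mu})$ are nonexpansive on $C$, and $T(x_{\mu})=x_{\mu}$. Theorem \ref{thm:ne} and (\ref{tik}) provide $x$ and $t=T(x)$ with $\Vert x-t\Vert\leq2D/n$. The vector
\[
a=\frac{(x-\tau F_{\mu}(x))-(t-\tau F_{\mu}(t))}{\tau}
\]
belongs to $F_{\mu}(t)+N_{C}(t)$, and $\Vert a\Vert\leq2D/(n\tau)=4LD/\sqrt n$. By (\ref{tik}),
\[
\Res(t)\leq\Vert a\Vert+\mu\Vert t-x^{0}\Vert\leq2\Vert a\Vert+\mu D\leq9LD/\sqrt n.\quad\Box
\]

\section{The optimality of the methods}\label{sec:lower}

A \textit{deterministic method} chooses each evaluation point, and its output, as an arbitrary function of the vectors reported so far. It may know $L$, $D$, $N$ and $K$. We combine the mapping of Park and Ryu \cite{PR} with a choice of sign that the method cannot detect.

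\begin{theorem}\label{thm:lower}
Let $L,D>0$, $n=\max\{N-2K,0\}$, $\dim\mathcal{H}\geq2n+1$, $C=\mathcal{H}$, $x^{0}=0$ and $\delta=0$. Consider any deterministic method that makes $N$ evaluations.
\begin{itemize}
\item[(i)] There are a nonexpansive $T$ with a fixed point of norm $D$, and a run with at most $K$ faulty evaluations, whose output $x$ satisfies
\[
\Vert x-T(x)\Vert\geq\frac{2D}{n+1}.
\]
\item[(ii)] There are an $F$ satisfying Conditions \ref{c1}--\ref{c3} with $\Vert x^{\ast}\Vert=D$, and a run with at most $K$ faulty evaluations, whose output $x$ satisfies
\[
\Res(x)\geq\frac{LD}{n+1}\qquad\text{and}\qquad\sup_{\Vert y\Vert\leq2D}\langle F(y),x-y\rangle\geq\frac{LD^{2}}{4(n+1)}.
\]
\end{itemize}
\end{theorem}

\textit{Proof.} Put $\alpha=2D/\sqrt{n+1}$. For orthonormal vectors $u_{1},\ldots,u_{n+1}$, define
\begin{equation}\label{hard}
T(x)=(\alpha-\langle x,u_{n+1}\rangle)u_{1}+\sum_{j=1}^{n}\langle x,u_{j}\rangle u_{j+1}.
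\end{equation}
This mapping is nonexpansive and fixes $\frac\alpha2\sum_{j=1}^{n+1}u_{j}$, which has norm $D$.

When the method asks for its $i$-th value, at a point $z^{i}$ with $i\leq n$, choose a unit vector $u_{i}$ orthogonal to $u_{1},\ldots,u_{i-1},z^{1},\ldots,z^{i}$, and report
\[
\alpha u_{1}+\sum_{j<i}\langle z^{i},u_{j}\rangle u_{j+1}.
\]
After $n$ evaluations, choose a unit vector $u$ orthogonal to all the $u_{i}$ and $z^{i}$. Let $T_{\pm}$ be the mappings (\ref{hard}) with $u_{n+1}=\pm u$. The first $n$ reports are correct for both.

At most $2K$ evaluations remain. Answer up to $K$ of them by $T_{+}$ and the rest, again at most $K$, by $T_{-}$. The run then has at most $K$ faulty evaluations for either mapping. Given the output $x$, choose the sign for which $\langle x,u_{n+1}\rangle\leq0$. Then
\[
\Big\langle x-T(x),\sum_{j=1}^{n+1}u_{j}\Big\rangle=2\langle x,u_{n+1}\rangle-\alpha\leq-\alpha.
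\]
Hence $\Vert x-T(x)\Vert\geq\alpha/\sqrt{n+1}$, which is (i).

For (ii), take $F=\frac L2(I-T)$. This mapping is monotone and $L$-Lipschitz continuous, and evaluating it is equivalent to evaluating $T$. The bound on the residual follows from (i). The point
\[
y=\frac{3\alpha}{4}\sum_{j=1}^{n}u_{j}+\frac\alpha4u_{n+1}
\]
has norm at most $3D/2$, and $F(y)=-\frac{L\alpha}{4}u_{n+1}$. Therefore $\langle F(y),x-y\rangle\geq L\alpha^{2}/16$, as required. $\Box$

\begin{remark}
\textrm{Theorem \ref{thm:ne} is thus optimal, including its constant. For VIs with $\delta=0$, neither the order $1/N$ nor the fraction $1/2$ in Theorem \ref{thm:rate} can be improved. By Corollary \ref{cor:vi}, in infinite dimension the optimal worst-case residual tends to zero if and only if $N-2K\rightarrow\infty$.}
\end{remark}

\section{A multilevel method for larger perturbations}\label{sec:multi}

No method can guarantee a residual below $\delta$. To see this, take $C=[-D,D]$ and $F\equiv\pm\delta$, and report $0$ every time. In this section we come within an arbitrarily small power of $N$ of the resulting lower bound of order $LD/N+\delta$. The price is a smaller, but still fixed, fraction of faulty evaluations.

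A \textit{shift} is a mapping $S(x)=\nu x+u$ with $\nu\geq0$ and $u\in\mathcal{H}$. A \textit{record} is a triple $r=(x,\xi,g)$, where $x\in C$, $\xi\in N_{C}(x)$ and $g$ is the result of a vote at $x$. We write $v_{S}(r)=g+\xi+S(x)$. Fix integers $b\geq4$ and $R_{0}\geq1$, and put
\[
\lambda_{j}=\frac{(b/2)^{j}}{2L},\qquad\Delta_{j}=5\cdot3^{j}\sqrt b\,\delta,\qquad R_{j}=(2b)^{j}R_{0}.
\]

\begin{algorithm}\label{alg:multi}
\textbf{The multilevel procedure} $\mathcal{P}_{j}(S,c)$, for a shift $S(x)=\nu x+u$ and a point $c\in\mathcal{H}$

\textbf{Step 1}: If $j=0$, put $y=P_{C}(c)$, $f=\Vote(y,R_{0})$ and
\[
x=P_{C}\Big(\frac{c-\lambda_{0}(f+u)}{1+\lambda_{0}\nu}\Big),\qquad\xi=\frac{c-x}{\lambda_{0}}-f-S(x)\in N_{C}(x).
\]
If $j\geq1$, put $\lambda=\lambda_{j-1}$, $c_{b}=c$ and $S_{b}=S+(\,\cdot-c)/(b\lambda)$. For $k=b,b-1,\ldots,1$, compute
\[
\begin{aligned}
r_{k}&=(x_{k},\xi_{k},g_{k})=\mathcal{P}_{j-1}(S_{k},c_{k}),& v_{k}&=v_{S_{k}}(r_{k}),\\
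c_{k-1}&=c_{k}+\frac{x_{k}-c_{k}-(k-1)\lambda v_{k}}{k},\quad & S_{k-1}&=S_{k}-\frac{v_{k}}{k}.
\end{aligned}
\]
Then put $(x,\xi)=(x_{1},\xi_{1})$.

\textbf{Step 2}: Put $r=(x,\xi,g)$, where $g=\Vote(x,R_{j})$. If
\begin{equation}\label{test}
Q_{\lambda_{j}}(x-c,v_{S}(r))\leq\lambda_{j}\Delta_{j}^{2},
\end{equation}
return $r$. Otherwise go back to Step 1.
\end{algorithm}

One pass through Steps 1 and 2 is an \textit{attempt} of level $j$. Its \textit{own votes} are those it makes directly: two if $j=0$, and one otherwise.

\begin{lemma}\label{lem:multi}
Assume Conditions \ref{c2} and \ref{c3}. If an attempt fails test (\ref{test}), then one of its own votes is wrong, or $j\geq1$ and one of the votes $g_{1},\ldots,g_{b}$ is wrong.
\end{lemma}

\textit{Proof.} Suppose that none of these votes is wrong. If $j=0$, then
\[
\Vert\lambda_{0}v_{S}(r)+x-c\Vert=\lambda_{0}\Vert g-f\Vert\leq\tfrac12\Vert x-c\Vert+6\lambda_{0}\delta.
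\]
Since $48\delta^{2}\leq\Delta_{0}^{2}$, Lemma \ref{lem:Q}(ii) gives (\ref{test}).

Let $j\geq1$ and $\Delta=\Delta_{j-1}$. Put
\[
E_{k}=\frac{1}{k\lambda}Q_{k\lambda}\big(x_{1}-c_{k},v_{S_{k}}(r_{1})\big).
\]
Each $r_{k}$ passed its test, so $Q_{\lambda}(x_{k}-c_{k},v_{k})\leq\lambda\Delta^{2}$. In particular, $E_{1}\leq\Delta^{2}$. Since $F+N_C$ is monotone and $S_{k}$ is $1/(b\lambda)$-strongly monotone,
\[
\langle v_{S_{k}}(r_{1})-v_{k},x_{1}-x_{k}\rangle\geq\frac{\Vert x_{1}-x_{k}\Vert^{2}}{b\lambda}-6\delta\Vert x_{1}-x_{k}\Vert\geq-9b\lambda\delta^{2}.
\]
For $k\geq2$, apply Lemma \ref{lem:comp} with $\lambda'=(k-1)\lambda$, $\theta=1/k$, $(w,v)=(x_{k}-c_{k},v_{k})$ and $(w',v')=(x_{1}-c_{k},v_{S_{k}}(r_{1}))$. The last term of (\ref{comp}) is $(k-1)\lambda E_{k-1}$. Dividing by $(k-1)\lambda$, we obtain
\[
E_{k}\leq E_{k-1}+\frac{\Delta^{2}}{k^{2}}+\frac{18b\delta^{2}}{k(k-1)}.
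\]
Hence $E_{b}\leq2\Delta^{2}+18b\delta^{2}\leq3\Delta^{2}$.

We have $b\lambda=2\lambda_{j}$ and $b\lambda v_{S_{b}}(r_{1})=2\lambda_{j}v_{S}(r_{1})+x-c$. Lemma \ref{lem:Q}(i) therefore gives
\[
\Vert\lambda_{j}v_{S}(r_{1})+x-c\Vert\leq\tfrac12\Vert x-c\Vert+\sqrt3\,\lambda_{j}\Delta.
\]
Moreover, $\Vert v_{S}(r)-v_{S}(r_{1})\Vert\leq6\delta\leq0.6\Delta$. Since $\frac43(\sqrt3+0.6)^{2}<9$, Lemma \ref{lem:Q}(ii) gives (\ref{test}). $\Box$

\begin{theorem}\label{thm:multi}
Assume Conditions \ref{c1}--\ref{c3}. Let $b\geq4$ and $N\geq4$ be integers, and put $\eta=\log4/\log(2b)$. Let $J$ be the largest integer with $4(2b)^{J}\leq N$, and let $R_{0}=\lfloor N/(4(2b)^{J})\rfloor$. Suppose that at most $N/(8b)$ of the first $N$ evaluations are faulty. Then $\mathcal{P}_{J}\big((\,\cdot-x^{0})/\lambda_{J},x^{0}\big)$ returns a record $(x,\xi,g)$ within $N$ evaluations, and
\[
\Res(x)\leq96\,b\,N^{\eta}\Big(\frac{LD}{N}+\delta\Big).
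\]
\end{theorem}

\textit{Proof.} Put $K=\lfloor N/(8b)\rfloor$. We have $K<N/8\leq R_{J}\leq N/4$.

Consider the run at any moment within the first $N$ evaluations. Assign each vote started so far to the innermost failed attempt that contains it, if there is one. The votes assigned to a given attempt of level $j$ come from at most one attempt of each nested call. Their total size is therefore at most $W_{j}$, where $W_{0}=2R_{0}$ and $W_{j}=bW_{j-1}+R_{j}=2R_{j}$. For the same reason, the unassigned votes have total size at most $2R_{J}$.

Charge each failed attempt to a wrong vote provided by Lemma \ref{lem:multi}. The total size assigned to the attempt is at most $4b$ times the size of that vote. No vote is charged twice. Indeed, an own vote of a failed attempt can be charged only by that attempt, and an own vote of a successful attempt only by the attempt that called it.

Let $p$ be the number of cancelled pairs. By Lemma \ref{lem:vote}, the cancelled evaluations and the sizes of all the votes started add up to at most
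\[
2p+2R_{J}+4b(K-p)\leq2R_{J}+4bK\leq N.
\]
If the run were unfinished after $N$ evaluations, a vote with an incomplete, possibly empty, pool would be in progress, and this sum would exceed $N$. So the run has finished.

The last vote has size $R_{J}>K$, so it is not wrong. By (\ref{test}) and Lemma \ref{lem:cert},
\[
\Res(x)\leq\frac{6D}{\lambda_{J}}+4(\Delta_{J}+3\delta)\leq\frac{12\cdot4^{J}LD}{(2b)^{J}}+26\cdot3^{J}\sqrt b\,\delta.
\]
The claim follows from $(2b)^{J}>N/(8b)$ and $4^{J}=(2b)^{J\eta}\leq N^{\eta}$. $\Box$

\begin{remark}
\textrm{Suppose that the norms of the errors have sum at most $E$, as in \cite{DGJT}, once $N/(16b)$ arbitrary errors are set aside. By Markov's inequality, Theorem \ref{thm:multi} applies with $\delta=16bE/N$. For fixed $b$, it gives a residual of order $(LD+E)N^{-1+\eta}$.}
\end{remark}

\section*{Conclusions}

Monotone, Lipschitz continuous variational inequalities can be solved at the optimal rate $O(1/N)$ when any fixed fraction below one half of the evaluations is arbitrary. For nonexpansive mappings, $N$ evaluations of which $K$ may be wrong are worth exactly $N-2K$ correct ones.

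Two questions are left open. The first concerns VIs with $\delta=0$ and $N-2K=o(N)$. In that range our upper bound is of order
\[
LD\min\Big\{\frac{N}{(N-2K)^{2}},\ \frac{1}{\sqrt{N-2K}}\Big\},
\]
while the lower bound is of order $LD/(N-2K)$. The second is whether a residual of order $LD/N+\delta$, without the factor $N^{\eta}$, is attainable when a fixed fraction of the evaluations is faulty.

\end{document}
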